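# The Fourier Basis of Reinforcement Learning: Lower Bounds on Misspecification Amplification in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares amplifies misspecification by the Lebesgue constant of its feature space. On an interval this constant is logarithmic for Fourier features, which has been proposed as a reason why they outperform polynomials in reinforcement learning (RL). We show that this advantage is lost in every fixed state dimension $s\ge2$. We study the standard RL Fourier basis $\cos(\pi c\cdot x)$, $c\in\{0,\dots,N\}^s$, on the unit cube, which has $d=(N+1)^s$ features. Under the uniform design, its population Lebesgue constant is $\Omega(d^{1-1/s})$. The polynomial basis of the same size has constant $\Theta(d^{1/2})$, so for $s\ge3$ the ranking reverses as $N\to\infty$. We then show that no design restores logarithmic growth. Every linear operator of rank at most $d+m$ that reproduces the Fourier features has norm $\Omega\big((d/(m+\log^{3s}d))^{1/2-1/(2s)}\big)$. This covers least squares under any design, and oracle weighted ridge regression with $m$ arbitrary auxiliary features. The constants depend on $s$, and the bounds concern worst-case targets.

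## 1 Introduction

When a value function lies outside the span of the features, the uniform error of a least-squares fit can far exceed the best uniform error in that span [Du et al., 2020, Lattimore et al., 2020]. Maran and Szepesvári [2026a] identify the worst-case ratio with the *Lebesgue constant* of the least-squares projection. They also propose a weighted ridge estimator that uses auxiliary features to reduce it.

One application of their work compares feature maps. Under uniform sampling on an interval, the Lebesgue constant has order $\log d$ for Fourier features and $\sqrt d$ for polynomials.[^1] They suggest that this gap accounts for the success of the Fourier basis of Konidaris et al. [2011].

State spaces in RL usually have several coordinates. There the basis of Konidaris et al., which is also the textbook one [Sutton and Barto, 2018, Section 9.5.2], is neither a tensor product nor an orthogonal system. The one-dimensional rate therefore need not carry over. We ask how far the favorable bound extends, and find that it stops at dimension one.

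Our first contribution is a lower bound of order $d^{1-1/s}$ under the uniform design, in each fixed dimension $s\ge2$. For $s=2$ the Fourier basis thus amplifies misspecification at least at the rate of polynomials, and for $s\ge3$ at a strictly higher rate. For $s\ge3$ we deduce that some differentiable target is recovered uniformly by population least squares with polynomials, while its Fourier fits are unbounded.

Our second contribution is a lower bound for all designs and all linear methods that reproduce the features. Without auxiliary features, the amplification is at least $d^{1/2-1/(2s)}$ up to logarithms. Polynomials achieve $\mathcal O(\log^s d)$ under the Chebyshev design. The bound also limits what any given number of auxiliary features can achieve.

[^1]: An earlier version of their paper lists order $d$ for polynomials. The arXiv version has the correct order $\sqrt d$ and presents the explanation more tentatively.

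## 2 Problem Formulation

**Throughout, $s\ge2$ is fixed, and constants may depend on $s$.** We rescale the cube to $\mathcal X=[0,\pi]^s$. For an order $N\ge1$, the Fourier and polynomial feature spaces are

$$\mathcal F_N=\operatorname{span}\{\cos(c\cdot t):c\in\{0,\dots,N\}^s\},\qquad \mathcal Q_N=\operatorname{span}\{t_1^{c_1}\cdots t_s^{c_s}:c\in\{0,\dots,N\}^s\}.$$

Both have dimension $d=(N+1)^s$.

Let $L^\infty(\mathcal X)$ be the bounded measurable functions with the supremum norm. The misspecification error of $f$ is $\mathcal E_\infty(f)=\inf_{u\in\mathcal F_N}\|f-u\|_\infty$. A *design* is a probability measure $\mu$ on $\mathcal X$ with nonsingular Gram matrix. As the sample grows, ordinary least squares (OLS) converges to the $L^2(\mu)$-orthogonal projection $\Pi_{N,\mu}f$ of the target onto $\mathcal F_N$. We write $\Pi_N$ when $\mu$ is uniform.

**Definition 1** (Lebesgue constant). *For a bounded linear operator $T$ on $L^\infty(\mathcal X)$, set $\Lambda(T)=\sup_{\|f\|_\infty\le1}\|Tf\|_\infty$.*

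Suppose that $T$ fixes every element of $\mathcal F_N$. Lebesgue's lemma and the inequality $\mathcal E_\infty(f)\le\|f\|_\infty$ give

$$\Lambda(T)-1\le\sup_{f\notin\mathcal F_N}\frac{\|f-Tf\|_\infty}{\mathcal E_\infty(f)}\le\Lambda(T)+1.$$

Lower bounds on $\Lambda(T)$ are therefore lower bounds on amplification.

## 3 Characterizing OLS under the uniform design

**Theorem 1.** *For every $s\ge2$ there are $c_s,C_s>0$ such that, for all $N\ge1$,*

$$c_s\,d^{\,1-1/s}\le\Lambda(\Pi_N)\le C_s\,d.$$

All proofs are in the appendices. Table 1 compares our bounds with the classical ones.

| Features | Uniform design | Best design |
|---|---|---|
| Product cosines $\prod_k\cos(c_kt_k)$ | $\Theta(\log^sd)$ | $\mathcal O(\log^sd)$ |
| Polynomials $\prod_kt_k^{c_k}$ | $\Theta(d^{1/2})$ | $\mathcal O(\log^sd)$ |
| RL Fourier basis $\cos(c\cdot t)$ | $\Omega(d^{1-1/s})$, Theorem 1 | $\widetilde\Omega(d^{1/2-1/(2s)})$, Theorem 2 |

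Table 1: Lebesgue constants of OLS for fixed $s\ge2$. The first two rows are $s$-th powers of the classical constants for Fourier, Legendre and Chebyshev series [Szegő, 1939].

### 3.1 Where the growth comes from

We outline the mechanism here. Each element of $\mathcal F_N$ has the form $p(t)+p(-t)$, where $p$ is a polynomial in $e^{it_1},\dots,e^{it_s}$. Least squares sees $p$ only on $\mathcal X\cup-\mathcal X$. For $s=1$ this is the whole circle, but for $s\ge2$ it is only a fraction $2^{1-s}$ of the torus.

A univariate trigonometric polynomial can peak at the ends of $[0,\pi]$ as a Legendre polynomial does, provided it is exponentially large on $[-\pi,0]$. In one dimension this cost excludes it. In higher dimensions, another coordinate can supply a factor that is exponentially small on $[-\pi,0]$ and cancels the cost.

As a result, $s-1$ coordinates can peak at the boundary together, which contributes a factor $N^{(s-1)/2}$. The condition that the exponential factors balance also acts as a curved frequency cutoff. This contributes a second factor $N^{(s-1)/2}$, as it does for spherical Fourier sums.

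## 4 Other designs and regularized estimators

Theorem 1 raises two questions.

- **Q1** Can a better design restore logarithmic growth, as it does for polynomials?
- **Q2** How much can auxiliary features help?

The weighted ridge operator of Maran and Szepesvári [2026a] appends $m$ features and orthonormalizes the list in $L^2(\mu)$. It then maps $f$ to $\sum_{k\le d+m}\alpha_k\langle f,\overline\varphi_k\rangle_\mu\overline\varphi_k$, with $\alpha_k=1$ for $k\le d$. Their oracle chooses the remaining weights to minimize the Lebesgue constant. Every such operator has rank at most $d+m$ and fixes $\mathcal F_N$, and we use only these two properties.

**Theorem 2.** *For every $s\ge2$ there is $c_s>0$ with the following property. Let $N\ge1$ and $m\ge0$. If a bounded linear operator $T$ on $L^\infty(\mathcal X)$ has rank at most $d+m$ and fixes every element of $\mathcal F_N$, then*

$$\Lambda(T)\ge c_s\left(\frac{d}{m+\log^{3s}d}\right)^{\frac12-\frac1{2s}}.$$

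**Q1** Taking $m=0$ gives a negative answer. The bound applies to every population design and every full-rank empirical design. A $G$-optimal design achieves $\sqrt d$ for arbitrary features [Lattimore et al., 2020]. The Fourier basis can improve on this generic exponent by at most $1/(2s)$.

**Q2** If $m\le d^{1-\gamma}$ for a fixed $\gamma>0$, the oracle's amplification still grows as a power of $d$, whatever the auxiliary features and the design. Bounded amplification requires $m=\Omega(d)$. Among general linear operators, this order is sufficient.

**Proposition 3.** *For every $s\ge2$ and $N\ge1$, some linear operator of rank at most $C_sd$ fixes $\mathcal F_N$ and has Lebesgue constant at most $C_s$.*

## 5 Case study: smooth targets

The reversal in Table 1 can be seen on a single target.

**Proposition 4.** *Let $s\ge3$, and let $r$ be a non-integer with $s/2<r<s-1$. There is a target $f$ in the Hölder class $C^r(\mathcal X)$ whose uniform-design projections onto $\mathcal Q_N$ converge uniformly to $f$, while*

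$$\limsup_{N\to\infty}\|f-\Pi_Nf\|_\infty=\infty.$$

## 6 Related works

In *learning theory*, the closest work is Maran and Szepesvári [2026a], and Maran and Szepesvári [2026b] develop the approach for kernel methods. We know of no earlier lower bound for $\mathcal F_N$ with $s\ge2$.

In *numerical analysis*, least squares with Fourier features on part of a period is called Fourier extension [Huybrechs, 2010, Matthysen and Huybrechs, 2018]. Webb et al. [2020] bound its Lebesgue constant on an interval by $\mathcal O(\sqrt N)$, and name the multivariate case as a further direction. The doubly orthogonal functions that we use, their differential equation and their formal asymptotics are due to Slepian [1978]. The weighted variant used for Theorem 2 consists of classical Lamé functions.

In *mathematical analysis*, the order $N^{(s-1)/2}$ is classical for spherical Fourier sums on the torus [Liflyand, 2006]. Averaging over translations extends such bounds to all projections [Defant et al., 2022]. That symmetry is unavailable on $\mathcal X$. We use trace duality, a standard tool for projection constants, together with the propagator method of Hörmander [1968].

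## 7 Conclusion

In every fixed dimension $s\ge2$, the Lebesgue constant of the RL Fourier basis grows polynomially under every design. Slow growth of this constant therefore cannot explain the basis's success on multivariate problems. Product cosines use the same number of features and do have polylogarithmic amplification under uniform sampling.

We do not prove matching upper bounds. A factor $d^{1/s}$ remains for the uniform design, and a factor $d^{1/(2s)}$, up to logarithms, for the best design. Our constants are not explicit, so the results do not rank the bases at small orders. They also leave out methods that do not reproduce $\mathcal F_N$ exactly, such as early-stopped gradient descent.

# A General-interest results

An operator that fixes $\mathcal F_N$ has norm at least one, so we may assume that $N$ is large. A quantity is *negligible* if it is $\mathcal O(N^{-r})$ for every $r$. We complexify all spaces, which does not change the Lebesgue constant of a real operator.

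Let $\mathcal P$ be the complex polynomials in $s$ variables with degree at most $N$ in each. We write $p(t)$ for $p(e^{it_1},\dots,e^{it_s})$ and set $Rp(t)=p(-t)$. The map $p\mapsto p+Rp$ is a bijection from $\mathcal P$ onto $\mathcal F_N$. The norm $\|\cdot\|_\infty$ is always taken over $\mathcal X$, and $\|p\|_*=\max(\|p\|_\infty,\|Rp\|_\infty)$.

## A.1 Polynomial inequalities

The map $z(\zeta)=(1+i\zeta)/(1-i\zeta)$ sends the upper half-plane onto the unit disc, and sends $\tan(t/2)$ to $e^{it}$. For $0\le\theta\le\pi$, let $\Gamma_\theta$ be the image of the ray $\arg\zeta=\theta$. Then $\Gamma_0$ and $\Gamma_\pi$ are the upper and lower half circles.

The Green function of a circular arc is $\frac12$-Hölder. The Bernstein–Walsh inequality [Ransford, 1995, Theorem 5.5.7] therefore gives, for univariate $p$ of degree at most $N$,

$$|p(z)|\le\exp\big(CN\operatorname{dist}(z,\Gamma_0)^{1/2}\big)\sup_{\Gamma_0}|p|,\tag{1}$$

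and likewise for $\Gamma_\pi$. By Cauchy's estimate, every $p\in\mathcal P$ satisfies $|\nabla p|\le CN^2\|p\|_\infty$ within distance $N^{-2}$ of $\Gamma_0^s$. Thus $|p|\ge\frac12\|p\|_\infty$ on a subcube of $\mathcal X$ of side $cN^{-2}$, and

$$\|p\|_\infty\le CN^s\|p\|_{L^2(\mathcal X)}.\tag{2}$$

This also holds in one variable. It holds for $u\in\mathcal F_N$ too, since $e^{iN\sum t_k}u$ is a polynomial of degree at most $2N$ in each variable.

**Lemma 1.** *Every $p\in\mathcal P$ satisfies $|p|\le\|p\|_*$ on each $\Gamma_\theta^s$. Moreover, $\|p\|_*\le C\log N\,\|p+Rp\|_\infty$.*

*Proof.* For $r\in(0,\infty)^s$, put $h(\zeta)=p(z(r_1\zeta),\dots,z(r_s\zeta))$. This function is bounded and holomorphic in the upper half-plane. Its boundary values are values of $p$ on $\mathcal X\cup-\mathcal X$, so the maximum principle gives the first claim.

For the second, treat the real and imaginary parts of the coefficients separately. With real coefficients, $Rp=\bar p$ and $h(i)$ is real. Let $M=\|\operatorname{Re}p\|_\infty$. Then $|\operatorname{Re}h|\le M$ in the half-plane, so $|h'(\zeta)|\le2M/\operatorname{Im}\zeta$. Integrating from $i$ along the unit circle gives $|h(e^{i\theta})|\le CM\log(2/\theta)$ for $0<\theta\le1$.

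We also have $|z(r_ke^{i\theta})-z(r_k)|\le\theta$. Take $\theta=cN^{-2}$ with $c$ small. The gradient bound gives $\|p\|_\infty\le CM\log N+\frac12\|p\|_\infty$. $\square$

## A.2 A doubly orthogonal basis

We use $\alpha=0$ for Theorem 1 and $\alpha=-\frac12$ for Theorem 2. Define

$$\nu^2=\tfrac N2\big(\tfrac N2+1+\alpha\big),\qquad P=\nu^{-2}\big(\sin t\,\partial_t^2+(1+\alpha)\cos t\,\partial_t\big)+\sin t.$$

Impose the condition $\sin^{1+\alpha}t\,\psi'(t)\to0$ at both ends of $(0,\pi)$, which selects the solutions analytic there. Then $P$ is a self-adjoint Sturm–Liouville operator on $L^2((0,\pi),\sin^\alpha t\,dt)$.

It has a real orthonormal eigenbasis $\psi_n$, $n\ge0$, with eigenvalues $E_0>E_1>\cdots$. The function $\psi_n$ has $n$ zeros in $(0,\pi)$ and satisfies $\psi_n(\pi-t)=(-1)^n\psi_n(t)$. Since $\sin t\asymp t(\pi-t)$, min–max comparison with the Jacobi operator gives $E_n\le1-cn^2/\nu^2$. Testing on bumps near $\pi/2$ shows that $E_0\to1$.

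The coefficient of $e^{i(\kappa+1)t}$ in $Pe^{i\kappa t}$ is proportional to $\nu^2-\kappa(\kappa+1+\alpha)$, which vanishes at $\kappa=N/2$. By this and the conjugate identity, $P$ preserves the span of $e^{i\kappa t}$ for $\kappa=-N/2,-N/2+1,\dots,N/2$. Nonzero elements of this space have at most $N$ zeros in $(0,\pi)$. The space is therefore spanned by $\psi_0,\dots,\psi_N$, and these functions extend to the real line.

The reflection $t\mapsto-t$ preserves this space and turns $P$ into $-P$. Hence, for $n\le N$, there are real numbers $\ell_n$ such that

$$E_{N-n}=-E_n,\qquad\psi_n(-t)=\pm e^{-\ell_n/2}\psi_{N-n}(t).\tag{3}$$

Set

$$q(t,E)=\Big|1-\frac E{\sin t}\Big|^{1/2},\qquad\sigma(E)=2E\int_0^1\sqrt{\frac{1-u}{u(1-E^2u^2)}}\,du\quad(|E|<1).$$

The function $\sigma$ is odd and analytic, with $\sigma'>0$. For $E>0$, substituting $\sin t=Eu$ shows that $\sigma(E)=2\int_0^{t_E}q\,dt$, where $t_E=\arcsin E$.

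**Lemma 2.** *Fix $E_-\in(0,\frac12)$. The following hold uniformly for eigenvalues in the range $E_-\le|E_n|\le\frac12$.*

*(a) We have $n\le N$. Consecutive eigenvalues differ by $\asymp1/N$, and every subinterval of the range of length $C/N$ contains one.*

*(b) We have $\ell_n=\nu\sigma(E_n)+\mathcal O(1)$.*

*(c) If $\alpha=-\frac12$ and $E_n<0$, then $|\psi_n|\le C$ on $[0,\pi]$.*

*(d) Let $\alpha=0$. If $E_n<0$, let $t_0=0$ and let $t$ lie in a fixed compact subinterval of $(0,\pi/2)$. If $E_n>0$, let $t_0=\pi/2$ and $t\in[\pi/4,3\pi/4]$. Then*

$$\psi_n(t_0)\psi_n(t)=\operatorname{Re}\Big[\gamma_n\,b(t,E_n)\exp\Big(-i\nu\int_{t_0}^tq(r,E_n)\,dr\Big)\Big]+\mathcal O(N^{-4s}).$$

*Here $b$ is a polynomial in $1/\nu$ with smooth coefficients and leading term $(q\sin t)^{-1/2}$. If $E_n<0$, then $|\gamma_n|\asymp\sqrt N$ and $\arg\gamma_n=\pi/4+o(1)$. If $E_n>0$ and $n$ is even, then $|\gamma_n|\asymp1$ and $\arg\gamma_n=o(1)$. If $E_n>0$ and $n$ is odd, then $\gamma_n=0$.*

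*Proof.* Let $y$ be the solution of $Py=Ey$ that is analytic at $0$ and has $y(0)=1$. With $\rho=(1+\alpha)/2$, the function $Y=y\sin^\rho t$ solves

$$Y''+\big[\nu^2(1-E/\sin t)+U\big]Y=0,\qquad U=\rho^2+\rho(1-\rho)/\sin^2t.$$

We use the Liouville–Green theorem [Olver, 1974, Chapter 6, Theorems 2.1 and 2.2]. On an interval where $q>0$, it provides solutions $q^{-1/2}e^{\pm i\nu\int q}(1+\varepsilon_\pm)$ if $\sin t>E$, and $q^{-1/2}e^{\pm\nu\int q}(1+\varepsilon_\pm)$ if $\sin t<E$. The errors satisfy

$$|\varepsilon_\pm|+\frac{|\varepsilon_\pm'|}{\nu q}\le C(e^{\mathcal V/\nu}-1),\qquad\mathcal V=\int\Big(q^{-1/2}|(q^{-1/2})''|+\frac Uq\Big)dt.$$

Remove from $(0,\pi/2]$ the zone $t<M\nu^{-2}$ and, if $E>0$, the zone $|t-t_E|<M\nu^{-2/3}$. On the remaining intervals, $\mathcal V/\nu=\mathcal O(M^{-1/2})$.

In the first zone, $y(r/\nu^2)$ converges with its derivative to the entire solution of $ry''+(1+\alpha)y'=Ey$ with value one at $0$. For $E<0$ this is $\Gamma(1+\alpha)(|E|r)^{-\alpha/2}J_\alpha(2\sqrt{|E|r})$. For $E>0$, $I_\alpha$ replaces $J_\alpha$. In the second zone, rescaling by $\nu^{2/3}$ gives Airy's equation in the limit. Both limits are locally uniform in the rescaled variable and uniform in $E$.

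Let $M\to\infty$ sufficiently slowly, and match values and derivatives at the ends of the zones. For $E<0$, the asymptotics of $J_\alpha$ give

$$y=c(E)\nu^{-\alpha-1/2}\frac{\cos\big(\nu\int_0^tq-\frac\pi4-\frac{\alpha\pi}2\big)+o(1)}{q^{1/2}\sin^\rho t},\qquad M\nu^{-2}\le t\le\tfrac\pi2,\tag{4}$$

where $c(E)\asymp1$. In the first zone $y$ is bounded.

For $E>0$, $I_\alpha$ matches the solution that grows towards $t_E$, and this matches $\mathrm{Ai}$. Hence

$$y=c(E)\nu^{-\alpha-1/2}e^{\nu\sigma(E)/2}\frac{\cos\big(\nu\int_{t_E}^tq-\frac\pi4\big)+o(1)}{q^{1/2}\sin^\rho t},\qquad t_E+M\nu^{-2/3}\le t\le\tfrac\pi2.\tag{5}$$

Relative to the prefactor in (5), $y$ is $\mathcal O(\nu^{1/6})$ in the Airy zone and decays exponentially to its left. These regions contribute $o(1)$, in relative terms, to its squared norm. The corresponding formulas for $y'/\nu$ also hold.

Since $q^{-1}/\sin t$ is integrable, normalizing (4) and (5) gives

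$$|\psi_n(0)|\asymp\nu^{\alpha+1/2}e^{-\nu\max(\sigma(E_n),0)/2}.$$

Evaluating (3) at $t=0$ proves (b). For $\alpha=-\frac12$, the denominator in (4) is $(\sin t-E)^{1/4}\asymp1$, which proves (c).

For (a), $E_N=-E_0\to-1$ gives $n\le N$. By parity, $E$ is an eigenvalue exactly when $y$ or $y'$ vanishes at $\pi/2$. The Prüfer angle there is strictly monotone in $E$. By (4), the quantity $\nu\int_0^{\pi/2}q$ thus changes by $\pi/2+o(1)$ between consecutive negative eigenvalues. Its derivative in $E$ has size $\asymp\nu$. Positive eigenvalues follow from (3).

For (d), $q$ is smooth and positive on the stated intervals. Solving finitely many WKB transport equations gives $b$ such that $be^{-i\nu\int q}$ solves the equation up to any prescribed power of $1/\nu$. Variation of constants gives an exact solution within $\mathcal O(\nu^{-4s-1})$ of it. Every real solution is the real part of a multiple of this one.

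The multiple is read off from (4) and (5). When $E_n>0$ and $n$ is even, $\psi_n'(\pi/2)=0$, so the cosine in (5) is $\pm1+o(1)$ at $\pi/2$. When $n$ is odd, $\psi_n(\pi/2)=0$. $\square$

## A.3 A spectral window

Since $\sigma''(0)=0$, we can fix $E_*\in(0,\frac12)$ such that

$$|\sigma''|\le\sigma'/8\quad\text{on }[-E_*,E_*].\tag{6}$$

Fix $\epsilon>0$ with $s\epsilon<\sigma(E_*)$. For a small $\delta\in(0,\epsilon/2)$, let

$$\omega^*=(-\epsilon,\dots,-\epsilon,(s-1)\epsilon),\qquad\mathcal W=\omega^*+[-\delta,\delta]^s.$$

Set $e_n(t)=e^{iNt/2}\psi_n(t)$. For a multi-index $j$, set $e_j(t)=\prod_ke_{j_k}(t_k)$. These functions form an orthonormal basis for

$$\langle f,g\rangle=\int_{\mathcal X}f\bar g\,w\,dt,\qquad w=\prod_k|\sin t_k|^\alpha\ge1.$$

Those with $j\in\{0,\dots,N\}^s$ span $\mathcal P$. By (3), their reflections $Re_j$ are also orthogonal, with squared norms $e^{-\ell_j}$, where $\ell_j=\sum_k\ell_{j_k}$.

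Let $\mathcal J$ be the set of $j$ for which $\omega_j=(\sigma(E_{j_k}))_{k\le s}$ is defined and lies in $\mathcal W$. For $j\in\mathcal J$, put $\lambda_j=\nu\sum_k\sigma(E_{j_k})$. Then $\ell_j=\lambda_j+\mathcal O(1)$. Fixing $j_2,\dots,j_s$ and varying $j_1$, Lemma 2(a) gives two counting estimates.

- **(C1)** Given $j_2,\dots,j_s$, only $\mathcal O(1)$ values of $j_1$ put $\lambda_j$ in a given unit interval.
- **(C2)** There is $C_0$ such that the following holds for each neighborhood of $\omega^*$, with some $c>0$. If $|\lambda|\le cN$, then at least $cN^{s-1}$ indices have $\omega_j$ in that neighborhood, $j_s$ even, and $\lambda_j\in[\lambda,\lambda+C_0]$.

The next lemma diagonalizes the Gram matrix of $\mathcal F_N$ on the window.

**Lemma 3.** *Let $\delta$ be small enough. If $u=p+Rp$ with $p=\sum a_je_j\in\mathcal P$, then for every $j\in\mathcal J$,*

$$\langle u,e_j\rangle=a_j+\mathcal O(e^{-cN}\|u\|_\infty),\qquad\langle u,Re_j\rangle=e^{-\ell_j}a_j+\mathcal O(e^{-cN}\|u\|_\infty).$$

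*Proof.* The main terms are $\langle p,e_j\rangle$ and $\langle Rp,Re_j\rangle$. The conjugates of the two remaining terms are $\int_{\pm\mathcal X}e_jp^\#w\,dt$, where $p^\#=\overline{Rp}\in\mathcal P$ and $\|p^\#\|_*=\|p\|_*$.

Substitute $\zeta_k=\tan(t_k/2)$. The density of $|\sin t|^\alpha dt$ extends holomorphically from each real half-line to the adjacent sector of angle $\pi/4$. It is $\mathcal O(|\zeta|^\alpha)$ at zero and $\mathcal O(|\zeta|^{-2-\alpha})$ at infinity. We may therefore rotate each ray of integration. By Lemma 1, the two integrals are at most

$$C\log N\,\|u\|_\infty\sup_{\Gamma_\theta^s}|e_j|,\qquad\theta\in\{\pi/4,3\pi/4\}.$$

By (2) and (3), $|e_n|\le CN$ on $\Gamma_0$ and $|e_n|\le CNe^{-\ell_n/2}$ on $\Gamma_\pi$. Seen from $\Gamma_\theta$, the arc $\Gamma_\pi$ has harmonic measure $\theta/\pi$. Subharmonicity of $\log|e_n|$ gives

$$|e_n|\le CNe^{-\theta\ell_n/(2\pi)}\quad\text{on }\Gamma_\theta.\tag{7}$$

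This improves for $n=j_s$, where $\ell_n\ge\epsilon N/5$. Apply (1) for $\Gamma_\pi$. It gives $|e_n|\le CNe^{-\ell_n/4}$ on two subarcs of $\Gamma_0$ that end at $1$ and $-1$, with length depending only on $\epsilon$.

In the half-plane, these subarcs are $(0,a)\cup(1/a,\infty)$ for some $a>0$. By scaling, their harmonic measure is bounded below along both rays. So (7) gains a factor $e^{-c_0N}$ for $n=j_s$, where $c_0>0$ does not depend on $\delta$.

Multiplying over the coordinates gives $|e_j|\le CN^se^{-c_0N+|\ell_j|/2}$ on $\Gamma_\theta^s$. Since $|\ell_j|\le s\delta\nu+\mathcal O(1)$, a small $\delta$ suffices. $\square$

# B Proofs from Section 3

We prove Theorem 1. The upper bound follows from (2), because $\Pi_N$ is a contraction in $L^2$. For the lower bound, take $\alpha=0$ and $x=(0,\dots,0,\pi/2)$.

## B.1 The projection kernel

Let $K\in\mathcal F_N$ be the real function with $\Pi_Nf(x)=\int_{\mathcal X}fK$ for all $f$. By (2), $\|K\|_2\le CN^s$ and $\|K\|_\infty\le CN^{2s}$.

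For $j\in\mathcal J$, the reproducing property gives $\int(e_j+Re_j)K=e_j(x)+e_j(-x)$. The term $e_j(-x)$ is exponentially small, because $|\psi_{j_s}(-\pi/2)|\le CNe^{-\ell_{j_s}/2}$ and its other factors are $\mathcal O(N)$. Apply Lemma 3 to $K$, add the two identities, and solve for $a_j$. This gives

$$\int e_jK=\frac{e_j(x)}{1+e^{-\ell_j}}+\mathcal O(e^{-cN}),\qquad j\in\mathcal J.\tag{8}$$

## B.2 The target

For $E=\sigma^{-1}(\omega_k)$ with $\omega_k$ near $\omega_k^*$, define

$$\Phi_k(t,\omega_k)=\int_{x_k}^tq(r,E)\,dr,\qquad\Theta_k=-\partial_{\omega_k}\Phi_k=\frac1{2\sigma'(E)}\int_{x_k}^t\frac{dr}{\sqrt{\sin r\,(\sin r-E)}}.$$

For $x_k<t<x_k+\pi/4$, we have $\partial_t\Theta_k>0$. By (6), also

$$\partial_E\log\Theta_k\ge\frac1{2(1-E)}-\frac{\sigma''}{\sigma'}\ge\frac13-\frac18>0.\tag{9}$$

Choose $\tau^*>0$ so small that each equation $\Theta_k(t_k^*,\omega_k^*)=\tau^*$ has a solution in this range.

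Let $\Sigma=\{\eta\in\mathbb R^s:\sum\eta_k=0\}$. Near $(\tau^*,\omega^*)\in\mathbb R\times\Sigma$, define $t(\tau,\eta)$ by

$$\Theta_k(t_k,\eta_k)=\tau,\qquad k=1,\dots,s.$$

This map is a local diffeomorphism. Indeed, $dt=0$ forces $d\eta_k=d\tau/\partial_{\omega_k}\Theta_k$. Summing over $k$ and using (9) gives $d\tau=0$, and then $d\eta=0$.

We use $(\tau,\eta)$ as coordinates near $t^*$, and set $\phi(t)=\sum_k\Phi_k(t_k,\eta_k(t))$. The derivatives that fall on $\eta$ contribute $-\tau\sum d\eta_k=0$. Therefore

$$\partial_{t_k}\phi=q\big(t_k,\sigma^{-1}(\eta_k)\big)>0.\tag{10}$$

Our target is

$$f_N(t)=a(t)\exp\Big(i\nu\phi(t)+\tfrac{iN}2\sum_kt_k\Big).\tag{11}$$

The amplitude $a$, chosen below, is smooth and independent of $N$. It is compactly supported where $\tau$ is near $\tau^*$ and $\eta$ is interior to $\mathcal W$.

**Indices outside the window.** Let $P_k$ denote $P$ acting on $t_k$. By (10), for any smooth $A$,

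$$(P_k-E)(Ae^{i\nu\phi})=\big[(\sigma^{-1}(\eta_k)-E)A+\nu^{-1}DA\big]e^{i\nu\phi}.$$

Here $D$ is a second-order differential operator that does not depend on $E$. Its coefficients are smooth, uniformly in $\nu$.

Suppose that $E_n$ lies outside the $k$-th window. Then $|\sigma^{-1}(\eta_k)-E_n|\ge c(1+|E_n|)$ on the support of $a$. Take $A=a/(\sigma^{-1}(\eta_k)-E_n)$, integrate against $\psi_n(t_k)$, and repeat. For every integer $r$ we obtain

$$\Big|\int ae^{i\nu\phi}\psi_n(t_k)\,dt_k\Big|\le C_r\big(\nu(1+|E_n|)\big)^{-r}.$$

By Parseval's identity and the bound $E_n\le1-cn^2/\nu^2$, the part of $f_N$ outside $\mathcal J$ has negligible $L^2$ norm. Its contribution to $\Pi_Nf_N(x)$ is negligible too.

**Indices inside the window.** Combine (8) with Lemma 2(d), and expand each real part into two conjugate terms. If the conjugate term is taken in coordinate $k$, the phase has $t_k$-derivative $\partial_{t_k}\phi+q>0$. Integration by parts makes that term negligible. With $\gamma_j=\prod_k\gamma_{j_k}$, we get

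$$e^{-iN\pi/4}\Pi_Nf_N(x)=2^{-s}\sum_{j\in\mathcal J}\frac{\gamma_jI(\omega_j)}{1+e^{-\ell_j}}+o(1),\tag{12}$$

where

$$I(\omega)=\int a(t)\prod_kb\big(t_k,\sigma^{-1}(\omega_k)\big)\,e^{i\nu\Psi}\,dt,\qquad\Psi=\phi(t)-\sum_k\Phi_k(t_k,\omega_k).$$

## B.3 The oscillatory integral

Write $\bar\omega=\sum\omega_k$. By Taylor's formula and (9),

$$\Psi=\sum_k\int_{\eta_k}^{\omega_k}\Theta_k(t_k,r)\,dr=\tau\bar\omega+\sum_kh_k(\tau,\eta,\omega)(\omega_k-\eta_k)^2,$$

with smooth $h_k>0$. If $\omega\in\Sigma$, the point $\eta=\omega$ is a nondegenerate minimum of $\Psi$ over $\Sigma$.

Decrease $\delta$ and the range of $\tau$. For all $\omega\in\mathcal W$, $\Psi$ then has exactly one critical point $\eta^c(\tau,\omega)$ in a fixed neighborhood of $\omega^*$ containing $\mathcal W\cap\Sigma$. This point is nondegenerate and depends smoothly on $(\tau,\omega)$. Since $\eta^c-\omega$ vanishes when $\bar\omega=0$, the critical value is $\tau\bar\omega+\bar\omega^2h(\tau,\omega)$ with $h$ smooth.

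We apply stationary phase with parameters [Hörmander, 1990, Theorem 7.7.6] in the $s-1$ variables $\eta$. With $\lambda=\nu\bar\omega$, it gives

$$I(\omega)=e^{i\pi(s-1)/4}\nu^{-(s-1)/2}\int e^{i\lambda(\tau+\bar\omega h)}\,\tilde a(\tau,\omega)\,d\tau+\mathcal O(\nu^{-4s}).$$

Here $\tilde a$ is a polynomial in $1/\nu$ with smooth coefficients, compactly supported in $\tau$. Its leading term is $\kappa(\tau,\omega)a(\tau,\eta^c)$, where $\kappa>0$ is smooth and does not depend on $a$.

Fix a smooth $\beta\ge0$ supported in the interior of $\mathcal W$ and equal to one near $\omega^*$. For a smooth $\chi$ supported near $\tau^*$, choose

$$a(\tau,\eta)=\chi(\tau)\beta(\eta)/\kappa(\tau,\eta).$$

For small $\delta$ we have $|\bar\omega\,\partial_\tau h|\le\frac12$. Two integrations by parts in $\tau$ give

$$|I(\omega)|\le C\nu^{-(s-1)/2}(1+\lambda^2)^{-1}.\tag{13}$$

Let $\hat\chi(\lambda)=\int\chi(\tau)e^{i\lambda\tau}d\tau$. For bounded $\lambda$, we have $\eta^c=\omega+\mathcal O(1/\nu)$, so

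$$I(\omega)=e^{i\pi(s-1)/4}\nu^{-(s-1)/2}\big(\beta(\omega)\hat\chi(\lambda)+o(1)\big).\tag{14}$$

## B.4 Ruling out cancellation

By Lemma 2(d), $\gamma_j=0$ when $j_s$ is odd. Otherwise $|\gamma_j|\asymp\nu^{(s-1)/2}$ and $\arg\gamma_j=\pi(s-1)/4+o(1)$. Consider the positive measure on $\mathbb R$ given by

$$\varrho_N=\nu^{-3(s-1)/2}\sum_{j\in\mathcal J}\frac{|\gamma_j|\beta(\omega_j)}{1+e^{-\ell_j}}\,\delta_{\lambda_j},$$

where $\delta_\lambda$ is a point mass. It does not depend on $\chi$. From (C1), (C2) and $\ell_j=\lambda_j+\mathcal O(1)$,

$$\varrho_N([\lambda,\lambda+1])\le C\min(1,e^\lambda),\qquad\varrho_N([0,C_0])\ge c.\tag{15}$$

By (13) and (C1), the terms of (12) with $|\lambda_j|>M$ total $\mathcal O(\nu^{s-1}/M)$. Apply (14) to the other terms, and then let $M\to\infty$. We obtain

$$|\Pi_Nf_N(x)|=2^{-s}\nu^{s-1}\Big(\Big|\int\hat\chi\,d\varrho_N\Big|+o(1)\Big).\tag{16}$$

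Take any sequence $N\to\infty$. By (15), it has a subsequence along which $\varrho_N$ converges vaguely to a measure $\varrho$. This measure satisfies (15) with adjusted constants, and integrals of Schwartz functions converge as well.

Choose a bump $\chi_0\ge0$ supported so close to $\tau^*$ that $\hat\chi_0$ has no zero on $[0,C_0]$. Define

$$Z(\zeta)=\int e^{i\lambda\zeta}\hat\chi_0(\lambda)\,d\varrho(\lambda).$$

By (15), $Z$ is continuous on $0\le\operatorname{Im}\zeta<1$ and holomorphic in the interior. On the real line it is the Fourier transform of a nonzero finite measure, so it is not identically zero. By Schwarz reflection, it cannot vanish on a real interval.

Pick a small real $\zeta$ with $Z(\zeta)\ne0$, and set $\chi=\chi_0(\cdot-\zeta)$. Then (16) gives

$$|\Pi_Nf_N(x)|\ge cN^{s-1}\quad\text{for large }N\text{ in the subsequence}.\tag{17}$$

The norm $\|f_N\|_\infty=\|a\|_\infty$ does not depend on $N$. Since the original sequence was arbitrary, $\liminf\Lambda(\Pi_N)/N^{s-1}>0$. This proves Theorem 1. $\square$

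# C Proofs from Section 4

Take $\alpha=-\frac12$. We construct an operator that has a small kernel, nearly preserves $\mathcal F_N$, and has a large trace there.

## C.1 The test operator

Let $G_0$ be a multiple of the bump $\exp(-1/((\lambda-1)(4-\lambda)))$ on $(1,4)$, scaled so that $G_0\ge1$ on $[2,3]$. Define $G$ and $g$ by

$$G(\lambda)=\sum_{k=0}^s(-1)^k\binom skG_0(\lambda+5k)=\int g(\tau)e^{i\lambda\tau}d\tau.$$

Then $G=0$ on $[-1,1]$, and $G=G_0$ on $(0,\infty)$. The Schwartz function $g$ contains the factor $(1-e^{5i\tau})^s$, so it vanishes to order $s$ at zero. Since $G_0$ is Gevrey of order two, $|g(\tau)|\le Ce^{-c\sqrt{|\tau|}}$.

Fix a product bump $\beta(\omega)=\prod_k\beta_k(\omega_k)\ge0$, supported in the interior of $\mathcal W$ and equal to one near $\omega^*$. For $L\ge\log^3N$, put

$$G_j=\beta(\omega_j)G(\lambda_j/L),\qquad Wf=\sum_{j\in\mathcal J}G_j\langle f,e_j\rangle e_j.$$

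The kernel of $W$ is $W(t,t')=\sum G_je_j(t)\overline{e_j(t')}$.

**Lemma 4.** *Uniformly in $t,t'\in\mathcal X$ and $\log^3N\le L\le N$,*

$$\sum_jG_j^2|e_j(t)|^2\le CLN^{s-1},\qquad|W(t,t')|\le CL(NL)^{(s-1)/2}.$$

*Proof.* In each coordinate, substitute $v=\int_0^t\sin^{-1/2}r\,dr$. The inverse solves $t''=\frac12\cos t$ with $t(0)=t'(0)=0$, so it extends to a smooth even periodic function. With $V(v)=\sin t(v)$,

$$P=\nu^{-2}\partial_v^2+V(v).$$

Up to normalization, the $\psi_n$ are the even eigenfunctions of this operator on a circle.

**First bound.** A combination $h$ of eigenfunctions with $E_n\ge-1$ satisfies $\|h'\|_2^2\le2\nu^2\|h\|_2^2$. Hence $\|h\|_\infty^2\le C\nu\|h\|_2^2$, which gives $\sum_{E_n\ge-1}\psi_n(t)^2\le CN$. Given $j_2,\dots,j_s$, only $\mathcal O(L)$ values of $j_1$ have $G_j\ne0$, by (C1). Each has $|\psi_{j_1}|\le C$, by Lemma 2(c). Summing proves the first bound.

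**Second bound.** Up to a factor of modulus one,

$$W(t,t')=\int Lg(L\tau)\prod_k\Big[\sum_n\beta_k(\sigma(E_n))e^{i\nu\tau\sigma(E_n)}\psi_n(t_k)\psi_n(t_k')\Big]d\tau.\tag{18}$$

Each bracket is $\mathcal O(N)$. For any fixed $\tau_0>0$, the region $|\tau|\ge\tau_0/4$ therefore contributes $\mathcal O(N^se^{-c\sqrt L})$, which is negligible.

Replace $\sigma$ outside $[-E_*,E_*]$ by a smooth compactly supported extension, keeping each cutoff $\tilde\beta_k=\beta_k\circ\sigma$ as it was. The $k$-th bracket is the kernel of $e^{i\nu\tau\sigma(P)}\tilde\beta_k(P)$ on the circle, summed over the two points $(v_k,\pm v_k')$. We use two standard results.

*Short-time parametrix* [Zworski, 2012, Theorems 14.9 and 10.4]. The operator $\sigma(P)$ is semiclassical pseudodifferential, with parameter $1/\nu$ and principal symbol $H(v,\xi)=\sigma(V(v)-\xi^2)$. For $|\tau|\le\tau_0$ with $\tau_0$ small, the kernel above equals, up to a negligible error, a finite sum of terms

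$$\nu\int e^{i\nu(\varphi(\tau,v,\xi)-v'\xi)}A(\tau,v,v',\xi)\,d\xi.$$

Here $\partial_\tau\varphi=H(v,\partial_v\varphi)$ and $\varphi(0,v,\xi)=v\xi$. All derivatives of $A$ are bounded uniformly in $\nu$. Taking $\tau_0$ small confines its support to any prescribed neighborhood of $\{V(v)-\xi^2\in\operatorname{supp}\tilde\beta_k\}$.

*Stationary phase bound* [Alazard et al., 2017]. Let $A$ be supported in a fixed compact subset of $\mathbb R^n$. Suppose that the derivatives of order at least two of a real phase $S$ are bounded near that support, and that $|\det S''|\ge c$ there. Then $|\int e^{iMS}A|\le CM^{-n/2}\|A\|_{C^{n+1}}$ for all $M>0$.

Split the remaining part of (18) smoothly into dyadic pieces $\tau=r\varsigma$, where $\frac12\le|\varsigma|\le2$ and $r\le\tau_0/2$. We have $\varphi=v\xi+\tau H+\tau^2\varphi_2$ with $\varphi_2$ smooth. Each piece is therefore a finite sum of integrals over $(\varsigma,\xi)\in\mathbb R^{s+1}$ with phase $\nu rS$, where

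$$S=\sum_k\frac{v_k\mp v_k'}r\,\xi_k+\varsigma\sum_kH(v_k,\xi_k)+\mathcal O_{C^\infty}(r).$$

Let $H_k'$ and $H_k''$ be the $\xi$-derivatives of $H$ at $(v_k,\xi_k)$. On the support, $\xi_k^2\le\frac32$, so (6) gives

$$H_k''=-2\sigma'+4\xi_k^2\sigma''\le-c.$$

The first window consists of negative values of $V-\xi^2$, and $V\ge0$. Thus $\xi_1^2\ge c$ and $|H_1'|=2|\xi_1|\sigma'\ge c$. It follows that

$$\det S''=-\varsigma^{s-1}\Big(\prod_kH_k''\Big)\sum_k\frac{(H_k')^2}{H_k''}+\mathcal O(r)$$

is bounded away from zero when $\tau_0$ is small.

Every $\varsigma$-derivative of $g(Lr\varsigma)$ is $\mathcal O(\min\{1,(Lr)^s\})$. The piece is therefore at most

$$CLr\,\nu^s(\nu r)^{-(s+1)/2}\min\{1,(Lr)^s\}=CL(\nu/r)^{(s-1)/2}\min\{1,(Lr)^s\}.$$

Summing over dyadic $r$ gives $CL(\nu L)^{(s-1)/2}$. $\square$

## C.2 Proof of Theorem 2

Let $L=\max(\log^3N,m^{1/s})$. It suffices to show that $\Lambda(T)\ge c(N/L)^{(s-1)/2}$. Since $\Lambda(T)\ge1$, we may assume that $L/N$ is below a small constant.

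**Making $\mathcal F_N$ invariant.** Write $u\in\mathcal F_N$ as $p+Rp$ with $p=\sum a_j(u)e_j$. If $G_j\ne0$, then $|\lambda_j|\ge L$, and $e^{-L/2}$ is negligible. There are two cases.

- Suppose that $\lambda_j\ge L$. By (2) and (3), $\|Re_j\|_\infty\le CN^se^{-L/2}$. Set $\tilde e_j=e_j+Re_j$, and let $\mathcal L_j(u)=a_j(u)$ on $\mathcal F_N$.
- Suppose that $\lambda_j\le-L$. Orthogonality of the reflected basis and Lemma 1 give $|a_j(u)|e^{-\ell_j/2}\le C\|p\|_*\le C\log N\,\|u\|_\infty$. So $a_j$ has negligible norm on $\mathcal F_N$. Set $\tilde e_j=e_j$, and let $\mathcal L_j=0$ on $\mathcal F_N$.

In both cases, Lemma 3 shows that $\mathcal L_j-\langle\cdot,e_j\rangle$ has negligible norm on $\mathcal F_N$. By Hahn–Banach, extend $\mathcal L_j$ to $L^\infty(\mathcal X)$ so that this remains true. Define

$$\widetilde Wf=\sum_jG_j\mathcal L_j(f)\tilde e_j.$$

Then $\widetilde W-W$ is a sum of rank-one operators whose norms have negligible total. Moreover, $\widetilde W$ preserves $\mathcal F_N$ and is diagonal in its basis $e_j+Re_j$. By (C2),

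$$\operatorname{tr}\big(\widetilde W|_{\mathcal F_N}\big)=\sum_{\lambda_j>0}G_j\ge cLN^{s-1}.\tag{19}$$

**Comparing traces.** The operator $T\widetilde W$ agrees with $\widetilde W$ on $\mathcal F_N$. It maps into the range of $T$, in which $\mathcal F_N$ has codimension at most $m$. Hence

$$\operatorname{tr}(T\widetilde W)=\operatorname{tr}\big(\widetilde W|_{\mathcal F_N}\big)+\sum_kz_k,\tag{20}$$

where the $z_k$ are at most $m$ further eigenvalues of $T\widetilde W$.

Expanding the finite sum that defines $W$ and using Lemma 4, we have

$$|\operatorname{tr}(TW)|=\Big|\int\big(T[W(\cdot,t)]\big)(t)\,w(t)\,dt\Big|\le C\Lambda(T)L(NL)^{(s-1)/2}.\tag{21}$$

The same bound holds for $T\widetilde W$, because the rank-one corrections are negligible.

To bound the $z_k$, we use Pietsch's inequality [König, 1986, Section 2.a]. It states that the eigenvalues of a finite-rank operator, counted with multiplicity, have $\ell^2$ norm at most its 2-summing norm $\pi_2$.

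The inclusion $L^\infty(\mathcal X)\to L^2(w)$ has $\pi_2\le(\int w)^{1/2}$. By Lemma 4, $\|W\|_{L^2(w)\to L^\infty}\le C(LN^{s-1})^{1/2}$. Thus $\pi_2(T\widetilde W)\le C\Lambda(T)(LN^{s-1})^{1/2}$. Since $m\le L^s$, Cauchy–Schwarz gives

$$\sum_k|z_k|\le C\Lambda(T)(mLN^{s-1})^{1/2}\le C\Lambda(T)L(NL)^{(s-1)/2}.\tag{22}$$

Combining (19)–(22) yields $cLN^{s-1}\le C\Lambda(T)L(NL)^{(s-1)/2}$, which is the required bound. $\square$

## C.3 Proof of Proposition 3

By (1), each $u\in\mathcal F_N$ is bounded by $e^{CN}\|u\|_\infty$ on a fixed product of Bernstein ellipses around $\mathcal X$. Truncate its Chebyshev expansion. For a large fixed integer $M$, this approximates $u$ from $\mathcal Q_{MN}$ to within $Ce^{-N}\|u\|_\infty$.

Let $B$ be the tensor de la Vallée Poussin operator for Chebyshev series that fixes $\mathcal Q_{MN}$. It has norm at most $3^s$ and rank $\mathcal O(d)$. Hence $\|u-Bu\|_\infty\le Ce^{-N}\|u\|_\infty$ on $\mathcal F_N$.

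The operator $T=B+(I-B)\Pi_N$ fixes $\mathcal F_N$ and has rank $\mathcal O(d)$. By the upper bound in Theorem 1, $\Lambda(T)\le3^s+Cde^{-N}=\mathcal O(1)$. $\square$

# D Proofs from Section 5

We prove Proposition 4. The targets (11) satisfy $\|f_N\|_{C^r}\le CN^r$. Take their real or imaginary parts. By (17), the functionals $f\mapsto\Pi_Nf(x)$ on real $C^r(\mathcal X)$ have norm at least $cN^{s-1-r}$ along a subsequence.

Since $r<s-1$, these norms are unbounded. The uniform boundedness principle gives $f\in C^r(\mathcal X)$ with $\limsup|\Pi_Nf(x)|=\infty$.

By Jackson's theorem, this $f$ lies within $\mathcal O(N^{-r})$ of $\mathcal Q_N$. The uniform-design projection onto $\mathcal Q_N$ has norm $\mathcal O(N^{s/2})$. By Lebesgue's lemma, its error is $\mathcal O(N^{s/2-r})$, which tends to zero. $\square$
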